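# Root-n Estimability of Subgroup Averages and Consumer Surplus in Nonparametric Regression Models with Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=\mu^*(X)+\varepsilon$ with $\mathbb E[\varepsilon|W]=0$, Severini and Tripathi showed that a linear functional of $\mu^*$ has a finite efficiency bound only under a range condition, which threshold weights violate when $(X,W)$ is Gaussian. We ask which distributions of $(X,W)$ allow the integral of $\mu^*$ over a set to satisfy this condition. If $X$ has a bounded conditional density given $W$, only countably many sets do. For scalar $X$, a positive-measure family of intervals can do so only if $\sum_j 1/(j^2\varphi_j)<\infty$, where $\varphi_j$ is the first-stage $R^2$ of the $j$th Fourier term. No stronger restriction on the $\varphi_j$ is necessary. This criterion comes from a sharp bound on the total information about the translates of an arbitrary weight, which also has a finite-sample minimax version. For atomless $X$, either every subgroup average satisfies the condition or only a meagre family does. The first case requires $\mathbb E[1/\tau(X)]<\infty$, where $\tau$ is the probability that two units with the same instrument have exactly the same regressor. When $X$ given $W$ has one atom plus a bounded density, this requirement and completeness are together necessary and sufficient. The negative results hold even if the distribution of $(X,W)$ is known. The positive results do not address its estimation.

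**Journal of Economic Literature Classification:** C14

**Keywords:** Consumer surplus, Efficiency bounds, Endogenous regressors, Root-n estimability

## 1. Introduction

Many quantities of economic interest are integrals of an unknown function over a set. The approximate change in consumer surplus is the integral of demand between two prices (Newey and McFadden, 1994), and a subgroup average is the integral of a response function over a subpopulation. With exogenous regressors, such quantities can typically be estimated at the parametric rate.

Endogeneity changes this. Consider the model

$$Y=\mu^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|W]=0\ \text{ w.p.1},\tag{1.1}$$

with $\mu^*\in L_2(X)$. Severini and Tripathi (2007, 2012), hereafter ST, found that $\mathbb E[\psi(X)\mu^*(X)]$ has a finite efficiency bound only if $\psi(X)=\mathbb E[\delta(W)|X]$ for some square integrable $\delta$. This range condition is now a standard assumption; see Bennett et al. (2023), Smucler, Robins, and Rotnitzky (2025), and Graham and Rotnitzky (2026). ST also showed that it fails for $\psi=\mathbb 1_{(-\infty,d]}$ when $(X,W)$ is Gaussian, and remarked that it can hold under other distributions (ST, 2007, Example 2.2 and footnote 6). It is therefore natural to ask whether better instruments, or more of them, would restore the parametric rate.

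The objective of this paper is to find out what such an instrument would have to look like. Call the distribution of $(X,W)$ the *design*, and call a functional *regular* if it satisfies the range condition. Let $X'$ be a *twin* of $X$: given $W$, the two are independent and identically distributed. We obtain three main results, none of which restricts the number of instruments.

First, if $X$ has a bounded conditional density given $W$, only countably many sets are regular, whatever their shape. Any prescribed countable family of subgroup averages can occur (Theorem 2.1).

Second, in every design, the total information about the translates of a weight is bounded by an explicit function of the distribution of $X-X'$. Equality holds when some instrument shifts $X$ additively and uniformly on the torus (Theorem 2.2). This gives a sharp criterion for consumer surplus and a design-free minimax bound over Sobolev balls (Theorem 2.3). For example, with a square integrable conditional density on $[0,1)$, the risk for consumer surplus is of larger order than $n^{-1/2}\log n$ at most locations, and the power of the logarithm cannot be raised.

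Third, for atomless $X$, either all subgroup averages are regular or only a meagre family is. The former requires $\mathbb E[1/\tau(X)]<\infty$, where $\tau(X):=\Pr(X'=X|X)$ (Theorem 2.4). For designs with one atom and a bounded density, this condition together with completeness is necessary and sufficient (Theorem 2.5). Thus the instrument must set the regressor exactly for some units, as a binding price floor does.

Earlier results on interval averages, such as Breunig and Johannes (2016) and Chen and Christensen (2018), rest on conditions that tie the conditional expectation operator to a chosen basis; see also Chen and Reiss (2011). In deconvolution, the corresponding threshold for distribution functions is known from Dattner, Goldenshluger, and Juditsky (2011) and Söhl and Trabs (2012). Our interval criterion reduces to that threshold for an additive first stage. What is new is that it binds in every design.

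Several of our tools are borrowed. The link between range conditions and regular estimation is due to van der Vaart (1991), and our rate bounds use the modulus method of Donoho and Liu (1991). Averaging over a group is familiar from optimal design (Kiefer, 1959). Obstructions to placing a function class in a reproducing kernel Hilbert space are studied by Schölpple and Steinwart (2023). The logarithm for nested sets is that of Kwapień and Pełczyński (1970), and appears in the privacy literature (Edmonds, Nikolov, and Ullman, 2020). The category argument in Theorem 2.4 is the one behind Nikodym's boundedness theorem (Diestel and Uhl, 1977), and the role of atoms in operators on $L_p$ goes back to Kalton (1978).

## 2. Root-n estimability of integrals over sets

Let $X$ take values in $\mathbb R^p$ with distribution $P_X$, and let $W$ be a random vector of any dimension. Write $Tf:=\mathbb E[f(X)|W]$, let $T'$ be the adjoint of $T$, and let $\|\cdot\|$ denote the $L_2$ norm. Then $\|Tf\|^2=\mathbb E[f(X)f(X')]$. The set of bounded Borel functions on $\mathbb R^p$ is $\mathcal B$. We use the conventions $1/0=\infty$, $1/\infty=0$, and $0/0=0$. The letter $c$ denotes a generic positive constant.

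**2.1. Regular functionals.** We represent a functional by a finite signed measure $\lambda$, write $\lambda(f):=\int f\,d\lambda$, and define

$$v(\lambda):=\sup\{\lambda(f)^2: f\in\mathcal B,\ \|Tf\|\le1\}.$$

By Lemma B.1, $v(\lambda)<\infty$ if and only if some $\delta\in L_2(W)$ satisfies

$$\lambda(f)=\mathbb E[\delta(W)f(X)]\quad\text{for every } f\in\mathcal B,\tag{2.1}$$

and $v(\lambda)$ is then the least value of $\|\delta\|^2$. In this case we call $\lambda$ *regular*.

For $\lambda(dx)=\psi(x)P_X(dx)$, condition (2.1) reads $T'\delta=\psi$. For $\lambda(dx)=\psi(x)\,dx$ it reads $T'\delta=\psi/h$, where $h$ is the density of $X$. These are the two conditions of ST. In the second case, if $\mu^*$ is identified and $\mathbb E[\varepsilon^2|W]=\sigma^2$, their efficiency bound is $\sigma^2v(\lambda)$. We therefore refer to $1/v(\lambda)$ as information.

If $\lambda$ is regular and $S=s(X)$, then the image of $\lambda$ under $s$ is regular in the design $(S,W)$; see Lemma B.1(iii). Hence negative results stated below for a scalar regressor also apply to one coordinate or index of $X$, whether the other regressors are endogenous or exogenous.

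Irregularity rules out all $n^{1/2}$-consistent estimators, not only the well-behaved ones. To state this precisely, we use the following condition, which is needed nowhere else.

**Assumption 2.1.** *Model (1.1) holds, $\mu^*$ is $\lambda$-integrable, and $\mathbb E[Y^2|W]$ is bounded. Given $(X,W)$, $Y$ has a density $q$ with $\int\{q^{1/2}(y-u|X,W)-q^{1/2}(y|X,W)\}^2dy\le c_0u^2$ for all $u$, w.p.1.*

For $f\in\mathcal B$, let $P_f$ be the distribution of $(Y+Tf(W),X,W)$. It has the same design and satisfies (1.1) with $\mu^*+f$. Let $C^k$ be the Banach space of functions with bounded continuous derivatives up to order $k$. The data are an i.i.d. sample of size $n$.

**Lemma 2.1.** *Let Assumption 2.1 hold.*

(i) *If $\lambda$ is regular, then $n^{-1}\sum_{i}\delta(W_i)Y_i$ is $n^{1/2}$-consistent for $\lambda(\mu^*+f)$ under every $P_f$.*

(ii) *If $\lambda$ is not regular, then for every $k$ and every estimator, the set of $f\in C^k$ for which the estimator is $n^{1/2}$-consistent for $\lambda(\mu^*+f)$ under $P_f$ is meagre in $C^k$. In particular, it contains no ball.*

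Regularity is thus the same as $n^{1/2}$-estimability when the design is known, and is necessary for it otherwise.

**2.2. Designs with a density.** Fix a $\sigma$-finite Borel measure $\nu$. A *subgroup* is a Borel set $A$ with $\nu(A)<\infty$, taken modulo $\nu$-null sets. Its functional is $\lambda_A(f):=\int_Af\,d\nu$. The choice $\nu=P_X$ gives $\mathbb E[\mathbb 1_A\mu^*]$, and Lebesgue measure gives $\int_A\mu^*(x)\,dx$.

**Theorem 2.1.** *Let $X$ have conditional density $r(x|W)$ with respect to $\nu$, and put $\kappa(x):=\mathbb E[r(x|W)^2]$.*

(i) *If $\kappa\le K$ $\nu$-a.e., then only countably many subgroups are regular. Moreover, any $N$ distinct, nested, non-null subgroups satisfy*
$$\max_{l\le N}v(\lambda_{A_l})\ge\frac{(\log N)^2}{\pi^2K}.$$

(ii) *Let $p=1$, let $\nu$ be atomless and finite on bounded sets, and let $\kappa<\infty$ $\nu$-a.e. Then, for every $a$, the interval $(a,b]$ is irregular for $\nu$-almost every $b>a$.*

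(iii) *Conversely, let $\nu=P_X$. For every countable family of subgroups and every $\eta\in(0,1)$, there is an instrument with $|r-1|\le\eta$ under which all members of the family are regular.*

No continuity of $r$ is assumed. With $\nu=P_X$, the condition in (ii) is implied by the Hilbert–Schmidt assumption $\mathbb E\kappa(X)<\infty$ that is customary in this literature; see, e.g., Darolles, Fan, Florens, and Renault (2011).

**Example 2.1.** Let $X=G+V$, where $V$ is independent of $(G,W)$ and has a bounded Lebesgue density. The dependence of $G$ on $(W,\varepsilon)$ is arbitrary. Then $r$ is bounded, so $\int_A\mu^*(x)\,dx$ is regular for only countably many sets $A$. The Gaussian design is a special case. □

**2.3. Information about translates.** We now drop the requirement of a density. Let $X$ take values in $\mathbb T:=[0,1)^p$, with addition modulo one. A general regressor can be replaced by $X \bmod 1$, by Lemma B.1(iii). For $j\in\mathbb Z^p$, put $e_j(x):=\exp(2\pi\mathrm i\,j'x)$ and

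$$\varphi_j:=\mathbb E\big|\mathbb E[e_j(X)|W]\big|^2=\mathbb E\,e_j(X-X').$$

This is the uncentered first-stage $R^2$ of $e_j(X)$. Fix a real, nonconstant $\psi\in L_2(\mathbb T)$ with Fourier coefficients $\hat\psi_j$, and define

$$\lambda_t(f):=\int_{\mathbb T}\psi(x-t)f(x)\,dx,\qquad J(\psi):=\sum_j\frac{|\hat\psi_j|^2}{\varphi_j}.$$

A *shift design* is one in which $X=X_0+U$ and $W=(W_0,U)$, where $U$ is uniform on $\mathbb T$ and independent of $(X_0,W_0)$. It has the same $\varphi_j$ as $(X_0,W_0)$. Hence every design shares its sequence $(\varphi_j)$ with a shift design.

**Theorem 2.2.** (i) *In every design on $\mathbb T$,*
$$\int_{\mathbb T}\frac{dt}{v(\lambda_t)}\le\frac1{J(\psi)}.\tag{2.2}$$
*In particular, if $J(\psi)=\infty$, then $\lambda_t$ is irregular for almost every $t$.*

(ii) *In a shift design, $v(\lambda_t)=J(\psi)$ for every $t$, so (2.2) holds with equality.*

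An instrument can concentrate information on some locations, but the total is capped by the first-stage $R^2$'s. Among designs with the same $R^2$'s, an additive shift is best. For intervals this yields the following criterion.

**Corollary 2.1 (Consumer surplus).** *Let $X$ be real valued and $\varphi_j=\mathbb E\cos 2\pi j(X-X')$.*

(i) *If $\sum_{j\ge1}1/(j^2\varphi_j)=\infty$, then for every $a$, the functional $\int_a^b\mu^*(x)\,dx$ is irregular for almost every $b$.*

(ii) *If the sum is finite, there is a design on $[0,1)$ with the same $\varphi_j$ in which every interval in $[0,1)$ is regular.*

(iii) *The conclusion of (i) holds whenever $X$ is bounded and*
$$\liminf_{u\downarrow0}\frac{\Pr(|X-X'|\le u)}{u(\log u)^2}<\infty.$$

If $X$ has a continuous distribution function $F$, applying the corollary to $F(X)$ gives the corresponding statements for $\mathbb E[\mathbb 1(a<X\le b)\mu^*(X)]$.

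**Example 2.2.** Let $X=W+V \bmod 1$, where $W$ is uniform and $V$ is an independent Gamma$(\alpha,1)$ variable, $0<\alpha<1$. This is a shift design with $\varphi_j=(1+4\pi^2j^2)^{-\alpha}$. All intervals are regular if $\alpha<1/2$. The conditional density lies in $L_q$ whenever $q(1-\alpha)<1$. Hence the second moment in Theorem 2.1(ii) cannot be replaced by any lower moment. □

Theorem 2.2 also tells us which weights can be served by some instrument with a square integrable density. Let $\bar\kappa:=\mathbb E\int_{\mathbb T}r(x|W)^2dx$, where $r$ is the conditional Lebesgue density.

**Corollary 2.2.** *The following are equivalent.*

(a) *In some design with $\bar\kappa<\infty$, $\lambda_t$ is regular for a set of $t$ of positive measure.*

(b) $\sum_j|\hat\psi_j|<\infty$.

(c) *In some design with $r\le2$, every $\lambda_t$ is regular.*

**2.4. Rates of convergence.** Inequality (2.2) has a finite-sample counterpart. Fix $s>p/2$ and let $b_j:=(1+|j|)^{2s}$. Let $\mathcal F$ be the set of real continuous functions on $\mathbb T$ with $\sum_jb_j|\hat f_j|^2\le1$. For a given design, define

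$$R_n(t):=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\lambda_t(\mu^*)|,\qquad \omega_n^2:=\sum_j\frac{|\hat\psi_j|^2}{n\varphi_j+b_j}.$$

The supremum runs over all $\mu^*\in\mathcal F$ and all distributions with that design that satisfy (1.1) and $\operatorname{var}[Y|W]\le1$. The estimator may depend on the design and on $t$.

**Theorem 2.3.** (i) *In every design on $\mathbb T$ and for every $n$, $\int_{\mathbb T}R_n(t)^{-2}dt\le32\,\omega_n^{-2}$.*

(ii) *In a shift design, $R_n(t)\le c\,\omega_n$ for all $t$ and $n$, where $c$ depends only on $(s,p)$.*

By (i), $R_n(t)\ge\eta\,\omega_n$ outside a set of measure at most $32\eta^2$. So $\omega_n$ is the best rate that an instrument with the given $R^2$'s can deliver over a fixed fraction of locations.

**Corollary 2.3.** *Let $p=1$ and $\psi=\mathbb 1_{[0,L]}$ with $0<L<1$. In every design with $\bar\kappa<\infty$, $n^{1/2}R_n(t)/\log n\to\infty$ in Lebesgue measure. For every $\eta>0$, there is a design with $r\le2$ in which $\sup_tR_n(t)=O(n^{-1/2}(\log n)^{1+\eta})$.*

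**2.5. Arbitrary subgroups.** We return to $X\in\mathbb R^p$ and ask when all subgroups are regular. Let $\nu(dx)=m(x)P_X(dx)$, where $m\ge0$ and $0<\mathbb Em(X)<\infty$. The choice $m=1$ gives subgroup averages. Borel sets modulo $P_X$-null sets form a complete metric space under the distance $P_X(A\triangle B)$, and "meagre" refers to this space. Recall the tie probability $\tau(X)=\Pr(X'=X|X)$.

**Theorem 2.4.** *Let $P_X$ be atomless. In every design, the following are equivalent.*

(a) *The regular subgroups form a non-meagre set.*

(b) *Every subgroup is regular.*

(c) $\sup_Av(\lambda_A)<\infty$.

(d) *There is a $c$ such that $\mathbb E[m|f|]\le c\|Tf\|$ for all $f\in\mathcal B$.*

*Moreover,*
$$\sup_Av(\lambda_A)\ge\frac14\,\mathbb E\Big[\frac{m(X)^2}{\tau(X)}\Big].\tag{2.3}$$

The right side of (2.3) has the form of an overlap condition (Khan and Tamer, 2010), with $\tau$ in place of the propensity score. The bound is sharp up to the factor $1/4$. Given any $[0,1]$-valued function $\tau$, let $D$ be binary with $\Pr(D=1|X)=\tau(X)$, and set $W:=(D,DX)$. This design has tie probability $\tau$, and $\delta=Dm\mathbb 1_A/\tau$ shows that $v(\lambda_A)\le\mathbb E[m^2/\tau]$.

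**Corollary 2.4.** *If $X$ has no atoms given $W$, the regular subgroups are meagre. In any design in which $T$ is injective with closed range, i.e., $\mu^*$ is identified and well-posed, $\tau$ is bounded away from zero.*

Neither statement requires a density or compactness of $T$.

The necessary condition becomes sufficient when the instrument sets the regressor for some units and the others respond diffusely. Recall that a design is *complete* if $Tf=0$ and $\mathbb E|f(X)|<\infty$ imply $f(X)=0$ w.p.1.

**Theorem 2.5.** *Let $P_X$ be atomless and $m=1$. Suppose that the distribution of $X$ given $W=w$ consists of an atom of mass $a(w)\ge0$ at a point $\xi(w)$, plus a part with density $r(x|w)$ with respect to $P_X$, where $r$ is bounded. Then every subgroup is regular if and only if the design is complete and $\mathbb E[1/\tau(X)]<\infty$.*

The next example shows that ill-posedness by itself is no obstacle.

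**Example 2.3 (A price floor).** Let $X=\max(W,V)$, where $W$ and $V$ are independent and uniform on $(0,1)$, and $\varepsilon$ may depend on $V$. Then $X$ has density $2x$ and $\tau(x)=x/2$, so $\mathbb E[1/\tau(X)]=4$. Here the diffuse part is unbounded relative to $P_X$, but we can solve (2.1) directly. We have

$$T'\delta(x)=\frac12\delta(x)+\frac1{2x}\int_0^x\delta(w)\,dw.$$

For a Borel set $A$, put $\Psi(w):=\int_0^w2y\mathbb 1_A(y)\,dy$ and $\delta(w):=2\mathbb 1_A(w)-\Psi(w)/w^2$. Then $\int_0^x\delta=\Psi(x)/x$, so $T'\delta=\mathbb 1_A$. Since $|\delta|\le2$, every subgroup average is regular with $v\le4$. It follows that $\mu^*$ is identified. Yet $\tau$ is not bounded away from zero, so $\mu^*$ is ill-posed by Corollary 2.4. □

## 3. Concluding Remarks

The Gaussian example of ST is representative. With a bounded first-stage density, the range condition holds for only countably many sets, however many instruments are used. Regularity of a positive-measure family of intervals requires twins to be close much more often than a bounded density permits. Regularity of all subgroups requires twins to coincide. Instruments that work through floors, caps, or exact compliance can meet this requirement.

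Two limitations should be noted. First, the criteria based on $\varphi_j$ and $\tau$ are necessary in every design, but they are not sufficient in every design. If $X$ is uniform on $[0,1)$ and $W=|X-1/2|$, then $\tau=1/2$ and $\varphi_j=1/2$ for $j\ne0$, but only sets symmetric about $1/2$ are identified. Second, the estimators behind our positive results use the design. Attaining the same rates when it must be estimated is a separate problem that we have not addressed.

## Appendix A. Proofs

**Proof of Lemma 2.1.** (i) By (2.1), $\lambda=(T'\delta)P_X$. Hence, under $P_f$, the summands have mean $\lambda(\mu^*+f)$. Their variance is finite because $\mathbb E[Y^2|W]$ and $Tf$ are bounded.

(ii) By Assumption 2.1, the squared Hellinger distance between $P_f$ and $P_g$ is at most $c_0\|T(f-g)\|^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So

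$$\mathrm{TV}(P_f^n,P_g^n)\le(nc_0)^{1/2}\|T(f-g)\|.\tag{A.1}$$

For $M\in\mathbb N$, let $F_M$ be the set of $f\in C^k$ such that

$$P_f^n\big(n^{1/2}|\hat\theta_n-\lambda(\mu^*+f)|\le M\big)\ge0.9\quad\text{for all }n\ge M.$$

Each $F_M$ is closed, by (A.1) and the continuity of $\lambda$. Their union contains every $f$ at which $\hat\theta_n$ is $n^{1/2}$-consistent.

Suppose some $F_M$ has an interior point $f_0$. Let $g\in C^k$ satisfy $c_0^{1/2}\|Tg\|\le1/2$. For large $n$, both $f_0$ and $f_0+n^{-1/2}g$ lie in $F_M$. By (A.1), the two corresponding events have $P_{f_0}^n$-probabilities at least $0.9$ and $0.4$. They therefore intersect, which gives $|\lambda(g)|\le2M$. By scaling, $|\lambda(g)|\le c\|Tg\|$ on $C^k$. Since $C^k$ is dense in $L_2(P_X+|\lambda|)$, the inequality extends to $\mathcal B$, so $\lambda$ is regular. Hence, for irregular $\lambda$, every $F_M$ is nowhere dense. □

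**Proof of Theorem 2.1.** For each regular $A$, let $\delta_A$ be the solution of (2.1) with least norm. By Fubini's theorem,

$$\mathbb 1_A(x)=\mathbb E[\delta_A(W)r(x|W)]\quad\nu\text{-a.e.}\tag{A.2}$$

Hence $|\mathbb 1_A-\mathbb 1_B|\le\kappa^{1/2}\|\delta_A-\delta_B\|$ $\nu$-a.e. for regular $A$ and $B$. Consequently,

$$\nu\big((A\triangle B)\cap\{\kappa\le K\}\big)>0\implies\|\delta_A-\delta_B\|\ge K^{-1/2}.\tag{A.3}$$

(i) Since $L_2(W)$ is separable, a subset whose points are $K^{-1/2}$ apart is countable. This gives the first claim.

For the second, we may assume that $A_1\subset\dots\subset A_N$ are regular. Let $M$ be the largest of their values of $v$, and put $A_0:=\varnothing$. Choose $x_k\in A_k\setminus A_{k-1}$ at which $\kappa\le K$ and (A.2) holds for all $N$ sets. With $r_k:=r(x_k|\cdot)$, we have $\langle r_k,\delta_{A_l}\rangle=\mathbb 1(k\le l)$.

The numbers $1/(j+1/2)$, $j\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$, a function of modulus $\pi$. So the matrix with entries $1/(l-k+1/2)$ has operator norm at most $\pi$. Applying this bound coordinatewise in $L_2(W)$,

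$$\pi N(KM)^{1/2}\ge\sum_{k,l}\frac{\langle r_k,\delta_{A_l}\rangle}{l-k+1/2}=\Big(N+\frac12\Big)\sum_{j=0}^{N-1}\frac1{j+1/2}-N\ge N\log N.$$

The last step uses $\sum_{j<N}(j+1/2)^{-1}\ge2+\log\{(2N+1)/3\}\ge1+\log N$.

(ii) Let $\nu_K$ be the restriction of $\nu$ to $\{\kappa\le K\}$, and put $G(b):=\nu_K((a,b])$. By (A.3) and separability, $G$ takes only countably many values on the set of $b$ for which $(a,b]$ is regular. Each level set of $G$ is an interval, and it is $\nu_K$-null because $\nu$ is atomless. So the regular $b$ form a $\nu_K$-null set. Now let $K\to\infty$.

(iii) Enumerate the family as $A_1,A_2,\dots$. Let $I$ be independent of $X$ with $\Pr(I=l)=2^{-l}$. Let $Z\in\{-1,1\}$ satisfy

$$\Pr(Z=z|X,I=l)=\tfrac12\big[1+\eta z\{\mathbb 1_{A_l}(X)-P_X(A_l)\}\big].$$

For $W:=(I,Z)$, the density $r$ equals the expression in square brackets, so $|r-1|\le\eta$. The function $\delta:=P_X(A_l)+2^l\mathbb 1(I=l)Z/\eta$ satisfies $T'\delta=\mathbb 1_{A_l}$. □

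**Proof of Theorem 2.2.** (i) The map $t\mapsto v(\lambda_t)$ is lower semicontinuous by Lemma B.1(ii), hence measurable. Let $f$ be real with an absolutely convergent Fourier series, and put $f_t:=f(\cdot-t)$. Then $Tf_t=\sum_j\hat f_je_{-j}(t)Te_j$. By Parseval's identity in $t$,

$$\lambda_t(f_t)=\int\psi f,\qquad\int_{\mathbb T}\|Tf_t\|^2dt=\sum_j\varphi_j|\hat f_j|^2.\tag{A.4}$$

For $\eta>0$, take $\hat f_j:=\mathbb 1(|j|\le N)\hat\psi_j/(\varphi_j+\eta)$. This $f$ is real because $\varphi_{-j}=\varphi_j$. Put

$$J_{N,\eta}:=\sum_{|j|\le N}\frac{|\hat\psi_j|^2}{\varphi_j+\eta},$$

which is positive for large $N$. Then $\int\psi f=J_{N,\eta}$ and $\sum_j\varphi_j|\hat f_j|^2\le J_{N,\eta}$. The definition of $v$ gives $1/v(\lambda_t)\le\|Tf_t\|^2/J_{N,\eta}^2$. Integrating, $\int dt/v(\lambda_t)\le1/J_{N,\eta}$. Let $N\to\infty$ and $\eta\downarrow0$.

(ii) In a shift design $X$ is uniform. For $f\in L_2(\mathbb T)$, the function $u\mapsto Tf(w_0,u)$ has Fourier coefficients $\hat f_j\,\mathbb E[e_j(X_0)|W_0=w_0]$. Therefore

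$$\|Tf\|^2=\sum_j\varphi_j|\hat f_j|^2.\tag{A.5}$$

Cauchy–Schwarz gives $v(\lambda_t)\le J(\psi)$. The test functions in (i) give $v(\lambda_t)\ge J_{N,\eta}$ for every $t$, and hence the reverse inequality. □

**Proof of Corollary 2.1.** (i) For $\psi=\mathbb 1_{[0,L]}$,

$$J(\psi)=L^2+\frac2{\pi^2}\sum_{j\ge1}\frac{\sin^2(\pi jL)}{j^2\varphi_j}.\tag{A.6}$$

Suppose this is finite for a set of $L$ of positive measure. Then no $\varphi_j$ vanishes, and (A.6) is bounded on some set $E$ of positive measure $|E|$. By the Riemann–Lebesgue lemma, $\int_E\sin^2(\pi jL)\,dL\to|E|/2$. Integrating (A.6) over $E$ thus gives $\sum_j1/(j^2\varphi_j)<\infty$, contrary to hypothesis.

So $J(\psi)=\infty$ for almost every $L$. Apply Theorem 2.2(i) to $X\bmod1$, and use Lemma B.1(ii)–(iii) and Fubini's theorem. For each integer $k$, almost every pair of endpoints in $[k,k+1)$ then gives an irregular interval.

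Now fix $a$, and let $E_a$ be the Borel set of $b$ for which $\int_a^b\mu^*$ is regular. Differences of regular functionals are regular, so any two points of $E_a$ bound a regular interval. Hence $E_a\cap[k,k+1)$ is null for every $k$.

(ii) Use the shift design with $(X_0,W_0)=(X\bmod1,W)$, together with (A.6) and Theorem 2.2(ii).

(iii) After an affine change of units, $X\in[0,1/2]$. Suppose that $\sum_j1/(j^2\varphi_j)<\infty$. For every $M$,

$$\Big(\sum_{M<j\le N}\frac1j\Big)^2\le\sum_{j>M}\frac1{j^2\varphi_j}\sum_{j\le N}\varphi_j,$$

so $\sum_{j\le N}\varphi_j/(\log N)^2\to\infty$. For $u<1/2$, consider the periodic function equal to $(1-|x|/u)_+$ on $[-1/2,1/2]$. Its Fourier coefficients are $u\{\sin(\pi ju)/(\pi ju)\}^2$. They are nonnegative and summable, and at least $4u/\pi^2$ for $|j|\le1/(2u)$. Taking its expectation at $X-X'$,

$$\Pr(|X-X'|\le u)\ge\frac{4u}{\pi^2}\sum_{|j|\le1/(2u)}\varphi_j.$$

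This contradicts the hypothesis. So the sum diverges and (i) applies. □

**Proof of Corollary 2.2.** By Parseval's identity, $\sum_j\varphi_j=\bar\kappa$. Hence $(\sum_j|\hat\psi_j|)^2\le\bar\kappa J(\psi)$ whenever $J(\psi)<\infty$. Under (a), $J(\psi)<\infty$ by (2.2), and (b) follows. If (b) holds, apply Lemma B.3 with $q_j$ proportional to $|\hat\psi_j|$. Then

$$J(\psi)=\hat\psi_0^2+2\Big(\sum_{j\ne0}|\hat\psi_j|\Big)^2<\infty,$$

and Theorem 2.2(ii) gives (c). Clearly (c) implies (a). □

**Proof of Theorem 2.3.** (i) The function $R_n$ is continuous, because $\sup_{f\in\mathcal F}|\lambda_t(f)-\lambda_{t'}(f)|\to0$ as $t'\to t$. Define $f$ by $\hat f_j:=\hat\psi_j/\{\omega_n(n\varphi_j+b_j)\}$. Then

$$\sum_j(n\varphi_j+b_j)|\hat f_j|^2=1,\qquad\int\psi f=\omega_n.$$

In particular, $f_t\in\mathcal F$ for all $t$, and the Fourier series of $f$ converges absolutely because $s>p/2$.

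Put $\gamma_t:=1/\max(1,n^{1/2}\|Tf_t\|)$, and let $Z$ be standard normal and independent of $(X,W)$. Compare $Y=Z$, for which $\mu^*=0$, with $Y=\gamma_tTf_t(W)+Z$, for which $\mu^*=\gamma_tf_t$. Both are admissible. The Kullback–Leibler divergence between the two samples is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of the functional differ by $\gamma_t\omega_n$, so the two risks of any estimator sum to at least $\gamma_t\omega_n/2$. Thus $R_n(t)\ge\gamma_t\omega_n/4$. By (A.4),

$$\int R_n(t)^{-2}dt\le\frac{16}{\omega_n^2}\int(1+n\|Tf_t\|^2)\,dt\le\frac{32}{\omega_n^2}.$$

(ii) Define $g\in L_2(\mathbb T)$ by $\hat g_j:=ne_{-j}(t)\hat\psi_j/(n\varphi_j+b_j)$, and use the estimator $n^{-1}\sum_iTg(W_i)Y_i$. Its mean is $\langle Tg,T\mu^*\rangle$. By the polarized form of (A.5) and Cauchy–Schwarz, its squared bias is at most

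$$\sum_j\frac{b_j|\hat\psi_j|^2}{(n\varphi_j+b_j)^2}.$$

Since $\mathbb E[Y^2|W]\le c_1:=1+\sum_jb_j^{-1}$, its variance is at most

$$\frac{c_1}{n}\|Tg\|^2=c_1\sum_j\frac{n\varphi_j|\hat\psi_j|^2}{(n\varphi_j+b_j)^2}.$$

The two bounds sum to at most $c_1\omega_n^2$. □

**Proof of Corollary 2.3.** Let $N:=\lfloor n^{1/(4s+2)}\rfloor$, so that $\sum_{j=1}^Nb_j=O(n^{1/2})$. For fixed $M$,

$$\sum_{M<j\le N}|\hat\psi_j|\ge\sum_{M<j\le N}\frac{\sin^2(\pi jL)}{\pi j}=\frac{\log N}{2\pi}+O(1).$$

By Cauchy–Schwarz, for large $n$,

$$\omega_n^2\ge\frac{c(\log n)^2}{n\sum_{j>M}\varphi_j+O(n^{1/2})},$$

with $c$ independent of $M$. Since $\sum_j\varphi_j=\bar\kappa<\infty$ and $M$ is arbitrary, $n\omega_n^2/(\log n)^2\to\infty$. The first claim follows from Theorem 2.3(i) and Markov's inequality.

For the second, apply Lemma B.3 with $q_j$ proportional to $|j|^{-1}(1+\log|j|)^{-1-2\eta}$. Then

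$$\omega_n^2\le\frac1n+\frac cn\sum_{j=1}^n\frac{(1+\log j)^{1+2\eta}}j+\sum_{|j|>n}j^{-2}=O\big(n^{-1}(\log n)^{2+2\eta}\big),$$

and Theorem 2.3(ii) applies. □

**Proof of Theorem 2.4.** The map $A\mapsto\lambda_A$ is continuous in total variation. So the sets $F_M:=\{A:v(\lambda_A)\le M\}$ are closed, by Lemma B.1(ii).

Under (a), some $F_M$ contains an open ball with center $A_0$ and radius $\eta$. If $P_X(B)<\eta$, then $A_0\cup B$ and $A_0\setminus B$ lie in this ball. Since $\lambda_B=\lambda_{A_0\cup B}-\lambda_{A_0\setminus B}$, we get $v(\lambda_B)\le4M$. Because $P_X$ is atomless, every set is a disjoint union of at most $1+1/\eta$ such sets $B$. Subadditivity of $v^{1/2}$ now gives (c). Clearly (c) implies (b), and (b) implies (a) by Baire's theorem.

Let $\bar v:=\sup_Av(\lambda_A)$ be finite. For $f\in\mathcal B$, take $A=\{f>0\}$. Then

$$\mathbb E[m|f|]=\lambda_A(f)-\lambda_{A^c}(f)\le2\bar v^{1/2}\|Tf\|.\tag{A.7}$$

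So (c) implies (d). The converse follows from $|\lambda_A(f)|\le\mathbb E[m|f|]$.

To prove (2.3), we may assume $\bar v<\infty$. Apply (A.7) to $f=\sigma g$, where $g\in\mathcal B$ is nonnegative and $\sigma$ takes the values $\pm1$. By Lemma B.2,

$$(\mathbb E[mg])^2\le4\bar v\,\mathbb E[\tau g^2].$$

Take $g:=\min(m/\tau,M)$. Then $\tau g^2\le mg$, so $\mathbb E[mg]\le4\bar v$. Let $M\to\infty$ and use monotone convergence. □

**Proof of Corollary 2.4.** If $X$ has no atoms given $W$, then $P_X$ is atomless and $\tau=0$. By (2.3), statement (c) of Theorem 2.4 fails, and hence so does (a).

If $T$ is injective with closed range, then $\|Tf\|^2\ge c\|f\|^2$ for all $f\in L_2(X)$. Lemma B.2 with $g=\mathbb 1_B$ gives $\mathbb E[\tau\mathbb 1_B]\ge cP_X(B)$ for every Borel set $B$. So $\tau\ge c$ w.p.1. □

**Proof of Theorem 2.5.** By (2.3), both sides of the equivalence imply $\mathbb E[1/\tau]<\infty$, so assume this. Let $H:=L_2(\tau\,dP_X)$. By Cauchy–Schwarz,

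$$\mathbb E|f|\le(\mathbb E[1/\tau])^{1/2}\|f\|_H.\tag{A.8}$$

On $L_1(X)$, write $T=T_1+T_2$, where

$$T_1f(w):=a(w)f(\xi(w)),\qquad T_2f(w):=\int r(x|w)f(x)P_X(dx).$$

Ties occur only at the atom. So, for every Borel $f$,

$$\mathbb E[\tau f^2]=\mathbb E[f(X)^2\mathbb 1(X=X')]=\mathbb E[a(W)^2f(\xi(W))^2].\tag{A.9}$$

Thus $T_1:H\to L_2(W)$ is an isometry. The operator $T_2:H\to L_2(W)$ has kernel $r/\tau$ with respect to $\tau\,dP_X$. Its squared Hilbert–Schmidt norm is at most $(\sup r)^2\,\mathbb E[1/\tau]$, so it is compact.

Suppose the design is complete. If $T$ were not bounded below on $H$, there would be unit vectors $f_n\in H$ with $Tf_n\to0$. Along a subsequence $T_2f_n$ converges. Then $T_1f_n$ converges, and so does $f_n$. The limit is a unit vector $f\in H\subset L_1(X)$ with $Tf=0$, which contradicts completeness. Hence $\|f\|_H\le c\|Tf\|$. With (A.8), this is statement (d) of Theorem 2.4, so every subgroup is regular.

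Conversely, suppose every subgroup is regular, and let $f\in L_1(X)$ satisfy $Tf=0$. Then $T_1f=-T_2f$ is bounded, so $f\in H$ by (A.9). The truncations $f_n:=f\mathbb 1(|f|\le n)$ converge to $f$ in $H$, and therefore $\|Tf_n\|\to0$. By statement (d), $\mathbb E|f_n|\to0$. Hence $f=0$. □

## Appendix B. Some Useful Results

**Lemma B.1.** (i) *$v(\lambda)<\infty$ if and only if (2.1) has a solution $\delta\in L_2(W)$. In that case $v(\lambda)=\min\|\delta\|^2$, and $\lambda(f)^2\le v(\lambda)\|Tf\|^2$ for all $f\in\mathcal B$.*

(ii) *$v^{1/2}$ is subadditive and lower semicontinuous in total variation.*

(iii) *If $S=s(X)$, then the value of $v$ for the image of $\lambda$ under $s$, in the design $(S,W)$, is at most $v(\lambda)$.*

**Proof of Lemma B.1.** (i) If $v(\lambda)<\infty$, scaling gives $|\lambda(f)|\le v(\lambda)^{1/2}\|Tf\|$, including when $Tf=0$. So $Tf\mapsto\lambda(f)$ is a well-defined linear functional on $T\mathcal B$ with norm $v(\lambda)^{1/2}$. Its Riesz representer solves (2.1). Conversely, any solution satisfies $v(\lambda)\le\|\delta\|^2$ by Cauchy–Schwarz.

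(ii) $v^{1/2}$ is a supremum of the continuous seminorms $\lambda\mapsto|\lambda(f)|$.

(iii) Restrict the supremum to functions of $s(x)$. □

**Lemma B.2.** *For every $g\in\mathcal B$, $\inf_\sigma\|T(\sigma g)\|^2\le\mathbb E[\tau g^2]$, where $\sigma$ ranges over Borel functions with values $\pm1$.*

**Proof of Lemma B.2.** Partition $\mathbb R^p$ into dyadic cubes of side $2^{-k}$, and let $\sigma$ take independent symmetric signs on the cubes. Average the identity $\|Tf\|^2=\mathbb E[f(X)f(X')]$, with $f=\sigma g$, over these signs. The result is

$$\mathbb E[g(X)g(X')\mathbb 1(X\text{ and }X'\text{ lie in the same cube})].$$

As $k\to\infty$, this converges to $\mathbb E[g(X)^2\mathbb 1(X=X')]=\mathbb E[\tau g^2]$ by dominated convergence. □

**Lemma B.3.** *Let $(q_j)$ be a probability distribution on $\mathbb Z^p\setminus\{0\}$ with $q_{-j}=q_j$. There is a shift design with $r\le2$ and $\varphi_j=q_j/2$ for $j\ne0$.*

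**Proof of Lemma B.3.** Let $\Pr(W_0=k)=q_k$, and let $X_0$ have density $1+\cos(2\pi k'x)$ given $W_0=k$. In the resulting shift design, $r(x|W)=1+\cos(2\pi W_0'(x-U))\le2$. For $j\ne0$, $\mathbb E[e_j(X_0)|W_0]$ equals $1/2$ if $W_0=\pm j$ and zero otherwise. Hence $\varphi_j=(q_j+q_{-j})/4=q_j/2$. □
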